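\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ejr}{\ensuremath{\mathit{EJR}}\xspace}
\newcommand{\pjr}{\ensuremath{\mathit{PJR}}\xspace}
\newcommand{\gap}{\textsc{Gap-PJR}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}

\title{Approximate Testing of Proportional Justified Representation:
An Algorithm and Nearly Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study elections in which a committee of $k$ candidates is chosen from approval ballots. Aziz and Huang (2016) showed that it is coNP-complete to decide whether a committee satisfies proportional justified representation (PJR). We ask for much less: a test only has to tell committees that satisfy PJR from committees that underrepresent a cohesive group whose size is $\alpha$ times its quota. This is trivial for $\alpha>k$. We prove, under two hypotheses stronger than $\mathrm{P}\neq\mathrm{NP}$, that it stays intractable almost up to that point. If 3SAT with $\nu$ clauses has no randomized $2^{O(\nu^{1-\gamma})}$-time algorithm for any $\gamma>0$, then there is no polynomial-time test for $\alpha=k/(\log k)^{1+\varepsilon}$, for any $\varepsilon>0$. If Clique has no randomized FPT algorithm, then there is none for $\alpha=k/(\log k)^{26}$. Both bounds hold even if the committees to be accepted satisfy extended justified representation. On the positive side, we give a deterministic polynomial-time test for $\alpha=\varepsilon k/\log k$, for every fixed $\varepsilon>0$. Under the first hypothesis, the exponent of the logarithm is therefore optimal.
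\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, every voter names the candidates she finds acceptable, and $k$ winners are chosen from these ballots. A basic demand on the outcome is that a group with an $\ell/k$ share of the electorate and $\ell$ candidates in common should receive $\ell$ seats. Two standard ways to make the demand precise are \emph{extended justified representation (\ejr)}, due to Aziz et al.~\cite{ABC17}, and the weaker \emph{proportional justified representation (\pjr)}, due to S\'anchez-Fern\'andez et al.~\cite{SEL17}.

Testing whether a given committee has these properties is coNP-complete. For \ejr this was shown in~\cite{ABC17}, and for \pjr it is the main theorem of Aziz and Huang~\cite{AH16} (see also~\cite{AEH18}). Brill and Peters~\cite{BP23} responded with the stronger axioms $\pjr^+$ and $\ejr^+$, which can be tested in polynomial time. These tests do not serve as approximate tests for \pjr, since a committee may satisfy \ejr and yet fail any prescribed constant-factor relaxation of $\pjr^+$~\cite{GY26}.

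The violating group exhibited in the proof of Aziz and Huang meets its quota exactly. Their theorem thus leaves room for an efficient test that catches every \emph{serious} violation. The usual measure of seriousness multiplies the quota by a factor $\alpha$~\cite{HKP23,BBM25,BF25}. For $\pjr^+$ and $\ejr^+$, the largest factor at which a committee fails can be computed efficiently~\cite{Spr26}. For the core, Munagala et al.~\cite{MSW22} showed that the analogous quantity is APX-hard to compute. For \pjr and \ejr, we know of no earlier work that locates the factor at which testing becomes tractable.

We show that this factor is close to the trivial value $k$. Under the hypothesis that 3SAT needs randomized time $2^{\nu^{1-o(1)}}$, no polynomial-time algorithm separates committees that satisfy \ejr from committees that fail \pjr by a factor of $k/(\log k)^{1+\varepsilon}$. Under the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$, the same holds for the factor $k/(\log k)^{26}$. We then give a polynomial-time algorithm for the factor $\varepsilon k/\log k$. Our hypotheses are stronger than the assumption $\mathrm{P}\ne\mathrm{NP}$ that suffices in~\cite{AH16}. However, our algorithm handles both hard factors in quasi-polynomial time, so neither is coNP-hard unless all of NP can be solved in quasi-polynomial time.

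The lower bounds build on ideas developed for Densest Subgraph. The graph of partial assignments in Theorem~\ref{th:sat} is essentially that of Manurangsi~\cite{Man17}, which rests on birthday repetition~\cite{AIM14}. Chalermsook et al.~\cite{CCK17} subsampled it to remove bicliques. We need the stronger conclusion that all small subgraphs have small average degree. Manurangsi et al.~\cite{MRS21} obtained this from an average-case hypothesis about planted cliques, and Laekhanukit et al.~\cite{LMT26} passed from such graphs to set systems by listing cliques. Lemma~\ref{lem:sparse} lets us reach the same kind of sparsity from worst-case hypotheses. Theorem~\ref{th:w1} also uses low-degree extensions and their restrictions to curves, as in probabilistically checkable proofs~\cite{ALM98}. The last step of the algorithm is the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST54}.

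Table~\ref{table:summary} collects the results.

\begin{table}[h!]
\centering
\begin{tabular}{lll}
\toprule
Factor $\alpha$ & Complexity & Reference\\
\midrule
$1$ & coNP-complete & \cite{AH16}\\
$k/(\log k)^{26}$ & not in polynomial time, assuming (H2) & Th.~\ref{th:w1}\\
$k/(\log k)^{1+\varepsilon}$ & not in polynomial time, assuming (H1) & Th.~\ref{th:sat}\\
$k/(\log k)^{O(1)}$ & in quasi-polynomial time & Th.~\ref{th:alg}\\
$\varepsilon k/\log k$ & in polynomial time & Th.~\ref{th:alg}\\
\bottomrule
\end{tabular}
\caption{Testing \pjr up to a factor $\alpha$. Here $\varepsilon>0$ is any constant. Hypotheses (H1), on 3SAT, and (H2), on Clique, are stated in Section~\ref{sec:prelim}.}
\label{table:summary}
\end{table}

\section{Committee Voting and Approximate Representation Properties}\label{sec:prelim}

An election has voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a committee size $k\le m$. A \emph{committee} is a set $W\subseteq C$ with $|W|=k$. We write $\log$ for the binary logarithm.

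\begin{definition}[Cohesive group]
Let $\alpha\ge1$ and $\ell\in\{1,\dots,k\}$. A group $X\subseteq N$ is \emph{$(\alpha,\ell)$-cohesive} if
\[|X|\ge \alpha\ell\frac nk\quad\text{and}\quad \Big|\bigcap_{i\in X}A_i\Big|\ge\ell .\]
\end{definition}

\begin{definition}[$\alpha$-\pjr and $\alpha$-\ejr]
A committee $W$ satisfies \emph{$\alpha$-\pjr} if $|W\cap\bigcup_{i\in X}A_i|\ge\ell$ for every $\ell$ and every $(\alpha,\ell)$-cohesive group $X$. It satisfies \emph{$\alpha$-\ejr} if every such group has a member $i$ with $|W\cap A_i|\ge\ell$.
\end{definition}

The case $\alpha=1$ gives \pjr and \ejr. (The prefix scales the quota; in~\cite{AH16} it denotes the level $\ell$.) Both properties weaken as $\alpha$ grows and are vacuous for $\alpha>k$, and $\alpha$-\ejr implies $\alpha$-\pjr.

\begin{definition}[Approximate testing]
For a function $\alpha=\alpha(k)$, the problem $\gap(\alpha)$ takes an election and a committee $W$. An algorithm must accept if $W$ satisfies \pjr and reject if $W$ fails $\alpha$-\pjr. Where a formula for $\alpha(k)$ is undefined or smaller than $1$, we read it as $1$.
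\end{definition}

Each of our lower bounds uses one of the following hypotheses. Randomized algorithms have bounded two-sided error.
\begin{itemize}
\item[(H1)] For no $\gamma>0$ does 3SAT on formulas with $\nu$ clauses have a randomized algorithm with running time $2^{O(\nu^{1-\gamma})}$.
\item[(H2)] For no computable $f$ does a randomized algorithm decide in time $f(r)\nu^{O(1)}$ whether a graph on $\nu$ vertices has a clique of size $r$.
\end{itemize}
Hypothesis (H2) is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. We do not use the Exponential Time Hypothesis, whose refutation has recently been reported. Hypothesis (H1) allows 3SAT to be solvable in time $2^{o(\nu)}$; see~\cite{SH26,KM26} for hypotheses of this kind.

\section{Results}

We begin with the two lower bounds.

\begin{theorem}\label{th:sat}
Assume {\rm(H1)}. For every $\varepsilon>0$, the problem $\gap(k/(\log k)^{1+\varepsilon})$ has no randomized polynomial-time algorithm. This holds even if only committees that satisfy \ejr have to be accepted.
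\end{theorem}

\begin{theorem}\label{th:w1}
Assume {\rm(H2)}. The problem $\gap(k/(\log k)^{26})$ has no randomized polynomial-time algorithm. This holds even if only committees that satisfy \ejr have to be accepted.
\end{theorem}

The proofs share two lemmas. The first turns a gap in the size of a union of sets into an exponentially larger gap in the size of a cohesive group. All our random choices have rational probabilities and can be simulated with negligible error.

\begin{lemma}\label{lem:election}
Let $S_1,\dots,S_M$ be subsets of a set $\Omega$, and let $u\ge1$ and $L\ge g\ge4$ be integers. In randomized time polynomial in $M,|\Omega|,u,L$ and $2^g$, one can construct an election with $k=2^gL$ and a committee $W$ such that the following hold with probability at least $0.99$.
\begin{enumerate}
\item[(i)] If some $4L+1$ of the sets have a union of size at most $u$, then $W$ fails $\frac{k}{10L}$-\pjr.
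\item[(ii)] If every $L$ of the sets have a union of size at least $2gu$, then $W$ satisfies \ejr.
\end{enumerate}
Moreover, if $10L\le g^c$, then $\frac{k}{10L}\ge k/(\log k)^c$.
\end{lemma}

\begin{proof}
The committee $W$ consists of $2L$ disjoint pairs of candidates and $k-4L$ candidates whom nobody approves. There are $M$ further candidates $c_1,\dots,c_M$, so $m=k+M$. We draw $n=6km$ voters independently. A voter approves one uniformly random member of each pair. She also marks each element of $\Omega$ independently with probability $1/(2u)$, and she approves $c_j$ if she has marked no element of $S_j$.

(i) A voter approves all of the $4L+1$ corresponding candidates with probability at least $1/2$. As $n\ge6\cdot64^2$, Hoeffding's inequality shows that with probability at least $0.99$ the number of such voters is at least
\[\frac{17}{40}\,n\ \ge\ \frac{k}{10L}\,(4L+1)\,\frac nk .\]
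These voters approve at most $4L$ members of $W$ between them.

(ii) Let $T$ be a set of $L$ candidates that lies inside $W$ or outside $W$. A voter approves all of $T$ with probability at most $2^{-L}\le2^{-g}$ in the first case, and at most $(1-\frac1{2u})^{2gu}\le2^{-g}$ in the second. By the Chernoff bound, the probability that $2^{1-g}n$ or more voters do so is at most $\exp(-2^{-g}n/3)=e^{-2Lm}$. There are at most $m^L$ sets $T$, so with probability at least $0.99$ this happens for none of them.

Suppose now that a $(1,\ell)$-cohesive group $X$ violates \ejr. Each voter approves exactly $2L$ winners, so $\ell>2L$ and $|X|>2Ln/k=2^{1-g}n$. The candidates common to $X$ include $L$ inside $W$ or $L$ outside $W$, a contradiction.

The last assertion follows from $\log k\ge g$.
\end{proof}

We will repeatedly use the following consequence of the union bound. If $\xi$ is a sum of independent indicator variables and $j$ is a positive integer, then
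\begin{equation}\label{eq:tail}
\Pr[\xi\ge j]\le(\mathbb E\,\xi)^j .
\end{equation}
The second lemma says that if common neighbours are very unlikely, then all small subgraphs have nearly linearly many edges.

\begin{lemma}\label{lem:sparse}
Let $\lambda\ge1$, $d\ge4$ and $v\ge2$ be integers. Let $\mathcal L$ be a set of at most $2^\lambda$ vertices, and let $\mathcal Z$ be a family of subsets of $\mathcal L$ of size at most $v$ that is closed under taking subsets. Let $\mathcal R$ be generated by independent trials, each of which yields at most one vertex together with its set of neighbours in $\mathcal L$. Suppose that every $d$-element member of $\mathcal Z$ has, in expectation, at most $v^{-d}2^{-2\lambda/d}$ common neighbours in $\mathcal R$. Then with probability at least $1-2^{1-\lambda}$, every $Z\in\mathcal Z$ and $Y\subseteq\mathcal R$ are joined by at most
\[2d|Y|+4d^2|Z|\ln v\]
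edges.
\end{lemma}

\begin{proof}
For $Z\in\mathcal Z$, let $\xi(Z)$ count the vertices of $\mathcal R$ with at least $d$ neighbours in $Z$. Summing over the $d$-element subsets of $Z$ gives $\mathbb E\,\xi(Z)\le2^{-2\lambda/d}$. By~\eqref{eq:tail}, a nonempty $Z$ has $\xi(Z)\ge d|Z|$ with probability at most $2^{-2\lambda|Z|}$. There are at most $2^{\lambda z}$ sets of size $z$. Hence, except with probability $\sum_{z\ge1}2^{-\lambda z}\le2^{1-\lambda}$, we have $\xi(Z)\le d|Z|$ for all $Z\in\mathcal Z$.

Fix such an outcome and a set $Z\in\mathcal Z$. For $j>2d$, let $y_j$ count the vertices of $\mathcal R$ with at least $j$ neighbours in $Z$. Form $Z'\subseteq Z$ by keeping each member independently with probability $2d/j$. A vertex counted by $y_j$ has at least $2d$ neighbours in $Z'$ in expectation. By Chebyshev's inequality, it has at least $d$ with probability at least $1-2/d\ge1/2$. Thus
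\[y_j/2\le\mathbb E\,\xi(Z')\le d\,\mathbb E|Z'|=2d^2|Z|/j .\]
The number of edges between $Z$ and $Y$ is at most $2d|Y|+\sum_{2d<j\le v}y_j$, which gives the bound.
\end{proof}

Below, ``with high probability'' means with probability tending to $1$ as the input grows.

\begin{proof}[Proof of Theorem~\ref{th:sat}]
We use the quasi-linear PCP theorem~\cite{BS08,Din07}, followed by the standard reduction to bounded occurrences~\cite{PY91}. It provides constants $\beta>0$ and $K$ and a polynomial-time map with the following properties. A 3SAT instance with $\nu_0$ clauses is mapped to a 3CNF formula with $\nu\le\nu_0(\log\nu_0)^{O(1)}$ variables, each occurring in at most $K$ clauses. If the instance is satisfiable, so is the formula. Otherwise every assignment falsifies at least $\beta\nu$ clauses.

Fix an integer $p\ge2+2/\varepsilon$, and put $\gamma=1/(22p^2)$ and $t=\lceil\nu^\gamma\rceil$. We may assume that $\nu$ is large. After adding fewer than $t$ unused variables and halving $\beta$, we may also assume that $s=\nu/t$ is an integer. Put
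\[d=t^5,\qquad \kappa=t^{11p},\qquad g=\kappa^{p-2},\qquad L=\Big\lfloor\tfrac14\Big(\tbinom{\kappa}{p}-1\Big)\Big\rfloor .\]
Then $\kappa^p=O(\sqrt\nu)$ and $4\le g\le L$, and $10L\le\kappa^p\le g^{1+\varepsilon}$.

Call a set of literals \emph{forbidden} if it consists of a variable and its negation, or of the negations of the literals of a clause. A \emph{view} is a set of $s$ literals with no forbidden subset. Two distinct views are adjacent if neither contains the negation of a literal of the other. There are at most $2^\lambda$ views, where $\lambda=\lceil s\log(2\nu)\rceil$. Sample each view independently with probability $2\kappa/\binom\nu s$, and let $H$ be the graph induced on the sample. We apply Lemma~\ref{lem:election} with $u=\kappa$, where $\Omega$ is the vertex set of $H$ and the sets $S_j$ are the $p$-vertex cliques of $H$.

Suppose first that the formula is satisfiable. The $\nu$ true literals of a satisfying assignment contain $\binom\nu s$ pairwise adjacent views. With high probability at least $\kappa$ of them are sampled. Since $\binom\kappa p\ge4L+1$, the premise of Lemma~\ref{lem:election}(i) holds.

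Suppose now that every assignment falsifies at least $\beta\nu$ clauses. We claim that every set $\Lambda$ of $\nu$ literals contains at least $\beta\nu/(6K)$ disjoint forbidden sets. Let $j$ be the number of variables with both literals in $\Lambda$. This is also the number of variables with no literal in $\Lambda$. If $j\ge\beta\nu/(4K)$, the claim holds. Otherwise, set these $2j$ variables arbitrarily and the others according to $\Lambda$. At least $\beta\nu-2jK\ge\beta\nu/2$ falsified clauses avoid the $2j$ variables. We can greedily pick at least $\beta\nu/(6K)$ of them on disjoint variables, and the claim follows.

Keep each literal of $\Lambda$ independently with probability $1/t$. By the claim, the result has no forbidden subset with probability at most $\exp(-\beta\nu/(6Kt^3))$. Its most likely size is $s$, so it has size $s$ with probability at least $1/(\nu+1)$. Hence the expected number of sampled views inside $\Lambda$ is at most
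\begin{equation}\label{eq:few}
2\kappa(\nu+1)\exp\Big(-\frac{\beta\nu}{6Kt^3}\Big)\le2^{-\nu/t^4}.
\end{equation}
The same bound holds for smaller sets $\Lambda$. By~\eqref{eq:tail}, the probability that some set of at most $\nu$ literals contains $d$ sampled views is at most $4^\nu2^{-\nu t}=o(1)$.

Let $\mathcal Z$ consist of the sets of at most $\nu$ views in which every $d$ members together contain more than $\nu$ literals. We have just shown that, with high probability, every set of at most $\nu$ sampled views is in $\mathcal Z$. The common neighbours of a $d$-element member of $\mathcal Z$ avoid the negations of more than $\nu$ literals, so they lie inside a set of fewer than $\nu$ literals. By~\eqref{eq:few}, the expected number of them in the sample is at most $2^{-\nu/t^4}\le\nu^{-d}2^{-2\lambda/d}$.

We can therefore apply Lemma~\ref{lem:sparse} with $v=\nu$, taking all views as $\mathcal L$ and the sampled views as $\mathcal R$. The choice $Y=Z$ shows that, with high probability, every subgraph of $H$ on at most $\nu$ vertices has average degree at most $2d+4d^2\ln\nu\le t^{11}$. By repeatedly deleting a vertex of least degree, we see that a set of fewer than $2g\kappa\le\nu$ vertices contains at most
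\[2g\kappa\, t^{11(p-1)}=2\kappa^p/t^{11}<L\]
cliques of size $p$. So the premise of Lemma~\ref{lem:election}(ii) holds.

The construction takes time $2^{O(p\lambda+g)}=2^{O(\nu^{1-\gamma}\log\nu)}$. A polynomial-time algorithm as in the theorem would thus decide 3SAT with bounded error in time $2^{O(\nu_0^{1-\gamma/2})}$, contrary to (H1).
\end{proof}

For Theorem~\ref{th:w1} we start from an instance of Clique without a gap, so the reduction has to create one. We do this by encoding a clique with polynomials.

\begin{proof}[Proof of Theorem~\ref{th:w1}]
Let $G$ be a graph on $\nu$ vertices in which we seek a clique of size $r\ge2$, and put $b=\lceil(\log\nu)^{1/12}\rceil$. If $b<r^2$, or if $b$ is below a suitable absolute constant, then $\nu$ is bounded by a computable function of $r$ and we use exhaustive search. Otherwise, choose a prime $q$ with $b^{39}\le q\le2b^{39}$, let $\F$ be the field with $q$ elements, and put
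\begin{align*}
g&=b^{12}, & h&=\lceil g/\log b\rceil, & s&=\lceil h/b^2\rceil, & B&=2b^2s, & \Delta&=3b^2h,\\
D&=r+4b^2, & \kappa&=b^{95}q, & v&=6g\kappa, & d&=b^7, & \mu&=s^2/(8B).
\end{align*}
Then $g=O(\log\nu)$, $h\le B/2$, $B<q$ and $\mu=\Theta(b^8/\log b)$. All implied constants in this proof are absolute.

\medskip\noindent\emph{Tables and columns.}
As $b^h\ge\nu$, we can identify the vertices of $G$ with distinct points of the grid $\{0,\dots,b-1\}^h\subseteq\F^h$. Let $P$ be the polynomial in $2h$ variables, of degree less than $b$ in each, that equals $1$ on pairs of adjacent vertices and $0$ on all other pairs of grid points. Fix distinct elements $\zeta_{ii'}\in\F$ for the ordered pairs of distinct $i,i'\in\{1,\dots,r\}$, and put $\Pi(z)=\prod_{i\ne i'}(z-\zeta_{ii'})$. Its degree is $r(r-1)\le b$.

A \emph{row} is a vector $\rho\in\F^D$. We read it as field elements $x_1,\dots,x_r$ followed by the coefficients of two polynomials $\varphi,\psi$ of degree less than $2b^2$. Let $\Gamma,\Gamma'$ be the polynomials of degree less than $r(r-1)$ with $\Gamma(\zeta_{ii'})=x_i$ and $\Gamma'(\zeta_{ii'})=x_{i'}$. For $z\in\F$, define the linear map
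\[\ev_z(\rho)=(\Gamma(z),\Gamma'(z),\varphi(z),\psi(z))\in\F^4 .\]
The values $\ev_z(\rho)$ at any $\Delta$ distinct points $z$ determine $\rho$.

A \emph{table} is a list of $h$ rows $\rho_1,\dots,\rho_h$. We give the polynomials of $\rho_j$ the index $j$ and consider the equations
\begin{align}
\prod_{a=0}^{b-1}(\Gamma_j(z)-a)&=\Pi(z)\varphi_j(z)\qquad(j=1,\dots,h),\label{eq:grid}\\
P\big((\Gamma_j(z))_{j},(\Gamma'_j(z))_{j}\big)-1&=\Pi(z)\sum_{j=1}^hz^{2b^2(j-1)}\psi_j(z).\label{eq:edge}
\end{align}
Every side has degree less than $\Delta$ in $z$. A \emph{column} is a tuple $(z;y_1,\dots,y_h)$ with $z\in\F$ and $y_j\in\F^4$, and we call $z$ its \emph{point}. It is \emph{valid} if \eqref{eq:grid} and~\eqref{eq:edge} hold at $z$ when each $\ev_z(\rho_j)$ is replaced by $y_j$. The columns \emph{of a table} are the $q$ tuples $(z;\ev_z(\rho_1),\dots,\ev_z(\rho_h))$.

If $G$ has a clique of size $r$, then some table has only valid columns. Indeed, let $x_1,\dots,x_r$ in row $j$ be the $j$th coordinates of the clique vertices. The left sides of \eqref{eq:grid} and~\eqref{eq:edge} vanish at every $\zeta_{ii'}$, so $\Pi$ divides them. Their degrees are less than $b^2$ and $2b^2h$ respectively, so the quotients supply the polynomials $\varphi_j$ and $\psi_j$.

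Conversely, if a table has $\Delta$ valid columns, then \eqref{eq:grid} and~\eqref{eq:edge} are polynomial identities. Evaluate them at the points $\zeta_{ii'}$. By~\eqref{eq:grid}, for each $i$ the entries $x_i$ of the $h$ rows form a grid point. By~\eqref{eq:edge}, these $r$ grid points are pairwise adjacent vertices of $G$.

\medskip\noindent\emph{Probes and views.}
A \emph{probe} is a pair $(w,\rho)$ of a \emph{position} $w\in\{1,\dots,B\}\subseteq\F$ and a row $\rho$. It \emph{agrees} with the column $(z;y_1,\dots,y_h)$ if $\ev_z(\rho)=\sum_jw^{j-1}y_j$. Call a set of columns \emph{inconsistent} if no table has all of them among its columns. We need the following fact.
\begin{itemize}
\item[$(*)$] The probes that agree with all columns of an inconsistent set occupy fewer than $h\le B/2$ positions.
\end{itemize}
To prove it, let $\mathbf y_j$ be the concatenation of the entries $y_j$ of these columns, and let $E$ be the concatenation of the corresponding maps $\ev_z$. By inconsistency, some $\mathbf y_j$ lies outside the image of $E$. Choose a linear functional $f$ that vanishes on the image but not on this vector. The position of any agreeing probe is then a root of the nonzero polynomial $\sum_jw^{j-1}f(\mathbf y_j)$, whose degree is less than $h$.

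A \emph{view} is now a set of $s$ probes with distinct positions. It agrees with a column if all its probes do. There are $2^{O(b^2\log b)}$ probes, $2^{O(g)}$ views and $2^{O(g)}$ columns.

\medskip\noindent\emph{The set system.}
Sample each view independently with probability $2\kappa/\binom Bs$. Put $\delta=(1-s/B)^B\ge4^{-s}$, and independently draw $\lceil2\kappa/\delta\rceil$ \emph{filters}. A filter is a random set of probes that contains each probe independently with probability $s/B$. Filters from different draws are regarded as distinct objects. A view and a filter are \emph{adjacent} if they are disjoint.

The ground set $\Omega$ consists of the sampled views, the filters, and $\kappa/q$ copies of each valid column. A \emph{triple} consists of a sampled view, a filter adjacent to it, and a valid column that agrees with the view. For each triple we create a set containing its view, its filter and all copies of its column. We apply Lemma~\ref{lem:election} to these sets with
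\[u=3\kappa,\qquad L=\lfloor(q\kappa^2-1)/4\rfloor .\]
Here $g\le L$ and $10L\le20b^{307}\le g^{26}$. The whole construction takes time $2^{O(g)}=\nu^{O(1)}$.

\medskip\noindent\emph{The case in which $G$ has a clique of size $r$.}
Take a table with $q$ valid columns, and let $\Lambda$ consist of the $B$ probes $(w,\sum_jw^{j-1}\rho_j)$. By linearity they agree with all columns of the table. In expectation, $2\kappa$ sampled views lie inside $\Lambda$ and at least $2\kappa$ filters are disjoint from $\Lambda$. With high probability there are at least $\kappa$ of each. Any $\kappa$ such views and $\kappa$ such filters, with the $q$ columns, form $q\kappa^2\ge4L+1$ triples whose sets have a union of size $3\kappa$. So the premise of Lemma~\ref{lem:election}(i) holds.

\medskip\noindent\emph{The case in which $G$ has no clique of size $r$.}
Call a set of probes, or a set of views, \emph{narrow} if it uses at most $B/2$ positions in total. We show that the following statements hold with high probability.
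\begin{itemize}
\item[(a)] Every narrow set $Z$ of at most $v$ sampled views and every set $Y$ of filters have at most $2d|Y|+4d^2|Z|\ln v$ adjacent pairs.
\item[(b)] For every set $\mathcal C$ of at most $6gq$ valid columns, fewer than $b^{64}$ sampled views agree with $\Delta$ columns of $\mathcal C$ that have distinct points.
\end{itemize}

For (a), let $\Lambda$ be a narrow set of at most $B+s/8$ probes. The number of views inside $\Lambda$ is the $s$th elementary symmetric polynomial in the numbers of probes of $\Lambda$ at $B/2$ positions. By Maclaurin's inequality it is at most
\begin{align*}
\binom{B/2}{s}\Big(\frac{2|\Lambda|}B\Big)^s
&=\binom Bs\Big(\frac{|\Lambda|}B\Big)^s\prod_{i=0}^{s-1}\frac{B-2i}{B-i}\\
&\le\binom Bs\exp\Big(\frac{s^2}{8B}-\frac{s(s-1)}{2B}\Big)\le\binom Bse^{-\mu}.
\end{align*}
By~\eqref{eq:tail}, $\Lambda$ contains $d$ sampled views with probability at most $(2\kappa e^{-\mu})^d=2^{-\Theta(b^{15}/\log b)}$. There are only $2^{O(Bb^2\log b)}=2^{O(b^{14})}$ sets $\Lambda$, so with high probability none of them does.

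Let $\mathcal Z$ consist of the sets of at most $v$ views in which every $d$ members together contain more than $B+s/8$ probes. By the previous paragraph, with high probability $\mathcal Z$ includes every narrow set of at most $v$ sampled views. The expected number of filters adjacent to all views in a $d$-element member of $\mathcal Z$ is at most
\[\lceil2\kappa/\delta\rceil\,\delta\,(1-s/B)^{s/8}\le3\kappa e^{-\mu}.\]
Choose $\lambda=\Theta(g)$ such that there are at most $2^\lambda$ views. Since $d\log v+2\lambda/d+\log(3\kappa)=O(b^7\log b)=o(\mu)$, Lemma~\ref{lem:sparse} applies with the filters as $\mathcal R$. This proves (a).

For (b), fix $\mathcal C$. Any $\Delta$ valid columns with distinct points are inconsistent, because $G$ has no clique of size $r$. Thus the linear equations that they impose on some row of a table have no solution. As a row has $D$ entries, at most $D+1$ of the columns are already inconsistent. Also, the $\Delta$ maps $\ev_z$ are jointly injective, so at most $D$ of them are already jointly injective.

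Every view counted in (b) therefore agrees with an inconsistent set of at most $2D+1$ columns of $\mathcal C$ whose maps $\ev_z$ are jointly injective. For such a set, each position has at most one agreeing probe. By $(*)$, at most $\binom{B/2}s\le2^{-s}\binom Bs$ views agree with the set. So the expected number of sampled views counted in (b) is at most
\[2\kappa\,(|\mathcal C|+1)^{2D+1}\,2^{-s}\le1/2 .\]
By~\eqref{eq:tail}, there are $b^{64}$ or more with probability at most $2^{-b^{64}}$. A union bound over the $2^{O(g^2q)}=2^{O(b^{63})}$ choices of $\mathcal C$ proves (b).

Assume (a) and (b), and take any family of triples whose sets have a union of size less than $2gu=v$. The family involves at most $v$ views, at most $v$ filters, and a set $\mathcal C$ of at most $6gq=O(b^{51})$ columns. Note that $v=6b^{12}\kappa$. We count its triples according to the type of their view.
\begin{enumerate}
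\item The view agrees with two columns of $\mathcal C$ that have the same point. Assign each such view to one such pair of columns. The pair is inconsistent, so by $(*)$ the views assigned to it form a narrow set. Summing (a) over the pairs gives at most $2dv|\mathcal C|^2+4d^2v\ln v=O(b^{121}\kappa)$ adjacent pairs of a view and a filter. These lie in $O(b^{172}\kappa)$ triples.
\item The view is not of the first type and agrees with at least $\Delta$ columns of $\mathcal C$. By (b), these views lie in at most $b^{64}v|\mathcal C|=O(b^{127}\kappa)$ triples.
\item The view agrees with fewer than $\Delta$ columns of $\mathcal C$. These views lie in at most $\Delta v^2=O(b^{38}\kappa^2)$ triples.
\end{enumerate}
Since $q\ge b^{39}$ and $q\kappa\ge b^{173}$, the total is $O(q\kappa^2/b)$, which is less than $L$. So the premise of Lemma~\ref{lem:election}(ii) holds.

A polynomial-time algorithm as in the theorem would thus solve Clique with bounded error in time $f(r)+\nu^{O(1)}$ for a computable $f$, contrary to (H2).
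\end{proof}

We now turn to the algorithm. It guesses a few voters and a few candidates, and uses them to isolate a part of the electorate in which a violation is easy to find.

\begin{theorem}\label{th:alg}
Let $\alpha$ be an integer with $16\le\alpha\le k$, and put $r=\lceil k/(\alpha\log\alpha)\rceil$. There is a deterministic algorithm with running time $(nm)^{O(r\log(2r))}$ that finds a group violating \pjr whenever the given committee fails $\alpha$-\pjr.

Consequently, $\gap(\varepsilon k/\log k)$ is solvable in polynomial time for every fixed $\varepsilon>0$, and $\gap(k/(\log k)^c)$ is solvable in quasi-polynomial time for every fixed $c>0$.
\end{theorem}

\begin{proof}
Write $W_i=W\cap A_i$. Let $X$ be an $(\alpha,\ell)$-cohesive group for which $U=\bigcup_{i\in X}W_i$ has fewer than $\ell$ members, and let $T$ be a set of $\ell$ candidates approved by all of $X$. Put $\delta=\alpha\ell/k$, so that $|X|\ge\delta n$. Since $\delta\le1$, we have $\ell\le r\log\alpha$. We construct a violation of \pjr in three steps, and then show that it can be found by enumeration.

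\medskip\noindent\emph{Step 1.}
Let $j$ be the least positive integer with $j\ge4r\log(ej)$, so that $j=O(r\log(2r))$. Start with $U_0=\emptyset$. While some $i\in X$ has $|W_i\setminus U_0|>\ell/j$, add $W_i$ to $U_0$. This happens fewer than $j$ times. Partition $N$ into cells according to the set $W_i\setminus U_0$. A cell that meets $X$ corresponds to a subset of $U$ of size at most $\ell/j$. The number of such cells is therefore at most
\[\sum_{a\le\ell/j}\binom\ell a\le j^{\ell/j}(1+1/j)^\ell\le(ej)^{\ell/j}\le\alpha^{1/4}.\]
The cells $Y$ with $|X\cap Y|<\delta|Y|/2$ contain at most half of $X$. Hence there is a cell $Y$ for which $X'=X\cap Y$ satisfies
\[|X'|\ge\frac\delta2|Y|\qquad\text{and}\qquad|X'|\ge\frac{|X|}{2\alpha^{1/4}} .\]
Every voter $i\in Y$ has $W_i\subseteq U$. The cell is determined by at most $j$ voters, namely those that built $U_0$ and one member of $Y$.

\medskip\noindent\emph{Step 2.}
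Put $\theta=\alpha^{-1/(4\ell)}$. While some $c\in T$ is approved by fewer than $\theta|Y|$ voters of $Y$, replace $Y$ by the set of its members who approve $c$. The inclusion $X'\subseteq Y$ is preserved, so the number of replacements is at most
\[\frac{\log(2/\delta)}{\log(1/\theta)}\le\frac{4\ell}{\log\alpha}\cdot\frac2\delta\le8r .\]
At the end, the set $H$ of candidates approved by at least $\theta|Y|$ voters of $Y$ contains $T$.

\medskip\noindent\emph{Step 3.}
Put $M=\lceil2\ell/\theta\rceil$. Let $H'=H$ if $|H|\le M$, and otherwise let $H'$ consist of the first $M$ members of $H$ in a fixed order. We claim that some $\ell$ candidates of $H'$ are jointly approved by at least $\alpha^{-1/2}|X'|$ voters of $Y$.

If $H'=H$, we can take $T$. Otherwise, choose $\ell$ members of $H'$ uniformly at random. A voter who approves $x$ members of $H'$ approves all the chosen ones with probability
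\[\binom x\ell\Big/\binom M\ell\ge\Big(\frac{\max\{x-\ell,0\}}{M-\ell}\Big)^\ell .\]
The right side is convex and nondecreasing in $x$, and the average of $x$ over $Y$ is at least $\theta M$. Moreover, $\theta M\ge2\ell\ge(1+\theta)\ell$ gives $(\theta M-\ell)/(M-\ell)\ge\theta^2$. By Jensen's inequality, the expected number of voters of $Y$ who approve all the chosen candidates is at least $\theta^{2\ell}|Y|\ge\alpha^{-1/2}|X'|$. This proves the claim.

The group given by the claim has $\ell$ common candidates, and its size is at least
\[\frac{|X|}{2\alpha^{3/4}}\ge\frac{\alpha^{1/4}}2\cdot\ell\frac nk\ge\ell\frac nk .\]
All winners approved by its members lie in $U$, so it violates \pjr.

\medskip
The algorithm tries every $\ell$, every list of at most $j$ voters for Step~1, every list of at most $8r$ candidates for Step~2, and every $\ell$-element subset of the resulting set $H'$. In each case it checks directly whether the resulting group violates \pjr. The number of subsets of $H'$ to be tried is at most $(3e/\theta)^\ell\le16^\ell\alpha^{1/4}\le m^{4r+1}$. Comparisons with $\theta$ can be made exactly by taking $4\ell$th powers. This gives the stated running time.

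For the last two assertions, round the factor down to an integer and reject exactly when a violation is found. For large $k$, we have $r=O(1+1/\varepsilon)$ in the first case and $r=O((\log k)^c)$ in the second. For bounded $k$, \pjr can be tested exactly in polynomial time. It suffices to count, for every $\ell\le k$, every set $T$ of $\ell$ candidates and every $U\subseteq W$ with $|U|<\ell$, the voters $i$ with $T\subseteq A_i$ and $W_i\subseteq U$.
\end{proof}

We have shown that, under (H1), \pjr can be tested up to a factor of $k/(\log k)^c$ in polynomial time if and only if $c\le1$. All three theorems carry over to the problem of separating \ejr from failure of $\alpha$-\ejr. The lower bounds do so because a committee that fails $\alpha$-\pjr also fails $\alpha$-\ejr. In the algorithm, Step~1 is replaced by $Y=\{i\in N:|W_i|<\ell\}$ and $X'=X$, and for bounded $k$ the condition $W_i\subseteq U$ is replaced by $|W_i|<\ell$. Two questions remain open: whether every factor $o(k/\log k)$ is intractable, and whether the exponent $26$ in Theorem~\ref{th:w1}, which we have not optimized, can be lowered to $1+\varepsilon$.

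\end{document}
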